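\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\def\R{\mathbb{R}}
\def\JJ{\mathcal{J}}
\def\eps{\epsilon}
\def\ur{\underline{r}}

\begin{document}

\title{The Complexity of Maximum Likelihood in\\ Linear Regression with Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of maximizing the likelihood of a linear model with $n$ observations, $q$ coefficients and an unknown log-concave error density. The maximum is always attained in an explicit set of at most $n^{2(q-1)}$ points. The maximal log-likelihood can be reached to within $\delta$ per observation by solving $\exp\{O(\delta^{-1/4}\log(1/\delta))\}$ linear programs, whatever $n$ and $q$ are. The problem is NP-hard, and the two exponents are optimal up to constant factors under the exponential time hypothesis and its gap version, respectively. For exchangeable errors, by contrast, a polynomial time search comes within $O_p(q\log^4 n)$ of the maximal log-likelihood and certifies that it has done so. This needs no regularity of the design or of the error distribution.
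\end{abstract}

\textbf{AMS subject classifications:} 62G05, 62J05, 68Q17, 90C26.

%=======================
\section{Introduction}
%=======================

D\"umbgen, Samworth and Schuhmacher (2011) proposed to fit a linear model by maximizing the likelihood jointly over the coefficients and a log-concave error density. This estimator has no tuning parameters, but its profile log-likelihood is not concave, and the superlevel sets need not be convex. The same authors (2013) therefore replaced the parameter space with a finite set of bootstrap least squares fits, following Beran and Millar (1987). Their analysis is asymptotic, and the number of points it calls for grows exponentially with the dimension. It does not say how far the best point falls short of the maximal likelihood. Here we construct search sets for which this shortfall is controlled, and we prove matching lower bounds for arbitrary algorithms.

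Without covariates, log-concave maximum likelihood is a convex problem, with polynomial time algorithms in every dimension (Axelrod et al., 2019). For regression, recent work has turned to other estimators. Feng et al.\ (2024) learn an asymptotically optimal convex loss by score matching. Compton and Schramm (2026) obtain nearly optimal rates in polynomial time for symmetric log-concave errors and sub-Gaussian designs. These procedures do not maximize the likelihood, and we know of no earlier result on the complexity of doing so.

Section~\ref{sec:Profile} expresses the profile likelihood through the rank dispersions of Jaeckel (1972). This allows us to search over score functions on $[0,1]$ rather than over coefficients. Section~\ref{sec:Search} presents three search sets and the lower bounds. The proofs are collected in section~\ref{sec:Proofs}. Throughout, $C$ and $c$ are positive universal constants which may change from line to line.

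%=====================================================
\section{The profile likelihood and rank dispersions}
\label{sec:Profile}
%=====================================================

The data consist of a design matrix $X=[x_1,\ldots,x_n]^\top$ of rank $q$, with $x_i\in\R^q$, and a response vector $Y\in\R^n$. The column space of $X$ is required to contain the constant vectors but not $Y$. Then the residual vector $r(\eta):=Y-X\eta$ is nonconstant for every $\eta\in\R^q$. No stochastic model is assumed before Theorem~\ref{thm:Certified}.

\paragraph{The maximization problem.}
For nonconstant $r\in\R^n$ let
\[
 \ell(r) := \max\Bigl\{\frac1n\sum_{i=1}^n\phi(r_i)\ :\ \phi:\R\to[-\infty,\infty)\text{ concave},\ \int e^{\phi}=1\Bigr\}.
\]
Then $\ell(a+br)=\ell(r)-\log|b|$ for real $a$ and $b\ne0$. The profile log-likelihood and its maximum are
\[
 L_n(\eta) := n\,\ell(r(\eta)),\qquad L_n^* := \max_\eta L_n(\eta).
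\]
By adjusting the intercept, which does not change $L_n$, we may move any $\eta$ into the hyperplane $E:=\{\eta:\sum_i r_i(\eta)=0\}$. On $E$ the fitted density has mean zero. So the maximizers of $L_n$ over $E$ are the maximum likelihood estimators (MLEs) of D\"umbgen et al.\ (2011, 2013). We call $\eta$ a \emph{$\delta$-maximizer} if
\[
 L_n(\eta)\ \ge\ L_n^*-n\delta .
\]
Statements about running time refer to rational data of total bit length $N$.

\paragraph{Rank dispersions.}
Let $r_{(1)}\le\cdots\le r_{(n)}$ be the order statistics of $r$. For a function $J$ on $[0,1]$ put
\[
 D_J(r) := \sum_{k=1}^{n-1}J(k/n)\,(r_{(k+1)}-r_{(k)}).
\]
Let $\JJ$ be the set of continuous, concave, piecewise affine functions $J:[0,1]\to[0,\infty)$ other than zero. For $J\in\JJ$, the function $D_J$ is Jaeckel's dispersion with nondecreasing scores. It is convex, and minimizing $D_J(r(\eta))$ over $\eta\in E$ is a linear program of polynomial size; see \eqref{eq:Mixture}. We write $\hat\eta(J)$ for any minimizer. Integrals involving $J$ are over $[0,1]$.

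\begin{Lemma}\label{lem:Dual}
For every nonconstant $r\in\R^n$,
\[
 \ell(r)\ =\ \max_{J\in\JJ}\Bigl\{1+\int\log J-D_J(r)\Bigr\}
 \ =\ \max_{J\in\JJ}\Bigl\{\int\log J-\log D_J(r)\Bigr\}.
\]
Both maxima are attained at $\hat J:=\hat f\circ\hat F^{-1}$, where $\hat f$ and $\hat F$ are the density and the distribution function of the log-concave MLE based on $r$.
\end{Lemma}

This is a quantile version of the duality between log-concave maximum likelihood and maximum entropy in Koenker and Mizera (2010). Concave density quantile functions are also central to Feng et al.\ (2024).

%==============================
\section{Deterministic search}
\label{sec:Search}
%==============================

\paragraph{Exact search.}
Call $\eta\in E$ \emph{elemental} if it is the only solution in $E$ of some system of $q-1$ equations $r_i(\eta)=r_j(\eta)$. There are at most $n^{2(q-1)}$ elemental points.

\begin{Theorem}\label{thm:Exact}
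\textbf{(a)} Every $\eta\in E$ is joined to an elemental point by a line segment on which $L_n\ge L_n(\eta)$. In particular, some elemental point is an MLE, and each set $\{\eta\in E:L_n(\eta)\ge y\}$ has at most $n^{2(q-1)}$ connected components.

\noindent\textbf{(b)} For every $q\ge2$ there are data sets with arbitrarily large $n$ for which one of these sets has at least $n^{cq}$ connected components.
\end{Theorem}

In simple linear regression, for instance, one of the lines through two data points has the slope of an MLE. In general, part~(a) yields a $\delta$-maximizer in time $n^{2q}$ times a polynomial in $N$ and $\log(1/\delta)$.

\paragraph{Search sets of dimension-free size.}
If a small loss per observation is acceptable, one list of score functions serves for all data sets.

\begin{Theorem}\label{thm:Approx}
For each $\delta\in(0,1/2]$ there is an explicit set $\JJ(\delta)\subset\JJ$, depending on $\delta$ only, with
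\[
 \#\JJ(\delta)\ \le\ \exp\bigl(C\delta^{-1/4}\log(1/\delta)\bigr),
\]
such that $\{\hat\eta(J):J\in\JJ(\delta)\}$ contains a $\delta$-maximizer for all $n$, $q$, $X$ and $Y$. A $\delta$-maximizer can be computed in time $\exp(C\delta^{-1/4}\log(1/\delta))\,N^{C}$.
\end{Theorem}

So $B$ search points give a loss of $O((\log\log B/\log B)^4)$ per observation in any dimension. The proof of the first assertion does not use linearity of the model. The same list works, for example, in isotonic regression with log-concave errors.

\paragraph{Lower bounds.}
The exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001) says that, for some $c_0>0$, satisfiability of 3-CNF formulas in $p$ variables cannot be decided in time $O(2^{c_0p})$. Its gap version (Gap-ETH) is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It says that, for some $c_0,\gamma_0>0$, no algorithm with running time $O(2^{c_0m_0})$ distinguishes satisfiable 3-CNF formulas with $m_0$ clauses from those in which every assignment violates at least $\gamma_0m_0$ clauses.

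\begin{Theorem}\label{thm:Hard}
Fix $\kappa\in(0,1)$. The following statements hold even if $Y$ is integer-valued and $X$ has orthogonal columns with entries in $\{-1,0,1\}$.

\noindent\textbf{(a)} Finding an $n^{-\kappa}$-maximizer is NP-hard, even when $q\le n^\kappa$.

\noindent\textbf{(b)} Under ETH, no algorithm finds an $n^{-\kappa}$-maximizer in time $g(q)N^{o(q)}$, for any computable function $g$.

\noindent\textbf{(c)} Under Gap-ETH there is a $c'>0$ such that no algorithm, given the data and $\delta$, finds a $\delta$-maximizer in time
\[
 \exp\bigl(c'\delta^{-1/4}\log(1/\delta)\bigr)\,N^{O(1)}.
\]
\end{Theorem}

Parts (b) and (c) match Theorems~\ref{thm:Exact} and~\ref{thm:Approx}, including the factor $\log(1/\delta)$. The exponent in (c) has a simple meaning. Accuracy $\delta$ requires about $\delta^{-1/4}$ knots in the fitted log-density, and the position of each knot can encode a multiple of $\log(1/\delta)$ bits.

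\paragraph{Certified search.}
The hard data sets are far from typical. To show this we relax the problem by letting each quantile level choose its own coefficient vector. Let $\rho_u(y):=\max\{uy,(u-1)y\}$ and
\[
 Q_k := \min_{\eta\in\R^q}\sum_{i=1}^n\rho_{k/n}(r_i(\eta))\quad(0<k<n),\qquad Q_0:=Q_n:=0 .
\]
Define
\[
 \ur := (Q_{k-1}-Q_k)_{k=1}^n,\qquad \bar L_n := n\,\ell(\ur).
\]
The vector $\ur$ is a centered and discretized form of the empirical quantile function of Bassett and Koenker (1982). Choose any $J_*\in\JJ$ with
\begin{equation}\label{eq:Jstar}
 1+\int\log J_*-D_{J_*}(\ur)\ \ge\ \ell(\ur)-1/n ,
\end{equation}
for instance the function $\hat J$ belonging to $\ur$. For $J\in\JJ$ and $0<a\le1/2$, let $J^{[a]}\in\JJ$ be equal to $J$ on $[a,1-a]$, zero at $0$ and $1$, and affine on $[0,a]$ and on $[1-a,1]$. Our last search set is
\[
 \Theta_n := \bigl\{\hat\eta(J_*^{[a]})\ :\ a=2^{-j},\ 1\le j\le\log_2n\bigr\}.
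\]
It has at most $\log_2n$ points and involves no tuning constants. It is obtained in polynomial time, from one univariate density fit and at most $n+\log_2n$ linear programs.

\begin{Theorem}\label{thm:Certified}
\textbf{(a)} For all data, $\max_{\eta\in\Theta_n}L_n(\eta)\le L_n^*\le\bar L_n$.

\noindent\textbf{(b)} Let $X$ be fixed and $Y=X\theta+\eps$, where $\eps_1,\ldots,\eps_n$ are exchangeable and $Y$ lies outside the column space of $X$ almost surely. Then for all $t>0$ with $tq\log^4n\le n$,
\[
 \Pr\Bigl(\bar L_n-\max_{\eta\in\Theta_n}L_n(\eta)\ >\ t\,q\log^4n\Bigr)\ \le\ \frac Ct .
\]
\end{Theorem}

By (a), the difference in (b) is an observable bound on the loss of the search, valid whether or not the model holds. Part~(b) allows arbitrary leverages, and the errors may be skewed, discrete or without moments. In a regular parametric model the log-likelihood at the true parameter is itself about $q/2$ below the maximum, so $q$ is the natural scale for the loss. Theorem~\ref{thm:Hard}~(a) with $\kappa<1/2$ shows that the accuracy $q\log^4n$ is NP-hard to achieve for arbitrary data. We do not claim that the power of the logarithm is optimal, nor that $\Theta_n$ contains an exact MLE.

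%=================
\section{Proofs}
\label{sec:Proofs}
%=================

Let $K_u(v):=\min(u,v)-uv$. A continuous, piecewise smooth function $J$ on $[0,1]$ is the sum of an affine function and $\int K_u\,\mu(du)$, where $\mu=-J''$ in the sense of distributions. The affine part vanishes if $J(0)=J(1)=0$. If $F_n$ is the empirical distribution function of $r$ and $\bar r$ is its mean, then
\[
 G_r(u) := D_{K_u}(r) = \int_0^u(\bar r-F_n^{-1}(v))\,dv .
\]
This function is concave, and it is affine between the points $k/n$. For $J\in\JJ$, the polygon through $(0,0)$, $(1,0)$ and the points $(k/n,J(k/n))$, $0<k<n$, is concave. Hence there are numbers $\mu_k\ge0$, not depending on $r$, such that
\begin{equation}\label{eq:Mixture}
 D_J(r)=\sum_{k=1}^{n-1}\mu_k\,G_r(k/n),\qquad\text{where}\quad
 nG_r(k/n)=\min_{y\in\R}\sum_{i=1}^n\rho_{k/n}(r_i-y).
\end{equation}
We often use that $D_J(r)$ is nondecreasing in $J$. Concavity and nonnegativity of $J\in\JJ$ give, for $0<u<1$,
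\begin{equation}\label{eq:Concave}
 J(v)\ \ge\ \frac{K_u(v)}{u(1-u)}\,J(u),\qquad |J'(u\pm)|\ \le\ \frac{J(u)}{\min(u,1-u)} .
\end{equation}
In particular $J\le2J(a)$ on $[0,a]$ for $a\le1/2$, and similarly near $1$. Therefore
\begin{equation}\label{eq:Trunc}
 J^{[a]}\le J,\qquad \int\log(J/J^{[a]})\ \le\ 2\int_0^a\log(2a/u)\,du\ \le\ 4a .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Dual}]
We use the following known facts; see D\"umbgen and Rufibach (2009, Theorems 2.1 and 2.4) and, for data with ties, D\"umbgen et al.\ (2011, section~2). The density $\hat f$ has support $[r_{(1)},r_{(n)}]$ and mean $\bar r$. On its support, $\log\hat f$ is continuous and piecewise affine, with knots among the $r_i$. Moreover $\int_{-\infty}^y\hat F\le\int_{-\infty}^yF_n$ for all $y$, with equality at the knots.

Since $\hat J'=(\log\hat f)'\circ\hat F^{-1}$, the function $\hat J$ belongs to $\JJ$. It is positive on $[0,1]$, and its kinks are the points $\hat F(y)$ with $y$ a knot. Equality of the means and equality at the knots imply
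\[
 \ell(r)=\int\log\hat f\,dF_n=\int\log\hat f\,d\hat F=\int\log\hat J .
\]
Consider the linear functional
\[
 \Delta(J) := D_J(r)-\int J/\hat J = \int J\,dF_n^{-1}-\int J\,d\hat F^{-1}.
\]
It vanishes on affine functions, because $F_n$ and $\hat F$ have the same mean and the same extreme support points. Further, $\Delta(K_u)=\int_0^u(\hat F^{-1}-F_n^{-1})$. For both distribution functions we have $\int_0^uF^{-1}=\max_y\{uy-\int_{-\infty}^yF\}$, with the maximum at $y=F^{-1}(u)$. Thus $\Delta(K_u)\ge0$, with equality if $u$ is a kink of $\hat J$. So for $J\in\JJ$,
\begin{equation}\label{eq:Slack}
 \Delta(J)\ge0,\quad\text{with equality if every kink of $J$ is a kink of $\hat J$.}
\end{equation}
With $\varphi(y):=y-1-\log y\ge0$ we obtain
\begin{equation}\label{eq:Deficit}
 \ell(r)-\Bigl\{1+\int\log J-D_J(r)\Bigr\}\ =\ \Delta(J)+\int\varphi(J/\hat J).
\end{equation}
The right side is nonnegative and vanishes for $J=\hat J$. This proves the first formula. The second follows by maximizing over positive multiples of $J$; note that $D_{\hat J}(r)=1$.
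\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Exact}~(a)]
Fix $\eta\in E$. Let $\hat J$ belong to $r(\eta)$, and let $\pi$ be a permutation which sorts $r(\eta)$. Consider the polyhedron
\[
 P := \{\eta'\in E: r_{\pi(1)}(\eta')\le\cdots\le r_{\pi(n)}(\eta')\}.
\]
If $P$ contained a line with direction $\zeta$, then $X\zeta$ would be constant with sum zero, so $\zeta=0$. Hence $P$ contains no line. The function $D_{\hat J}(r(\cdot))$ is affine and nonnegative on $P$, so it attains its minimum over $P$ at a vertex. Vertices of $P$ are elemental. On the segment from $\eta$ to this vertex we have $D_{\hat J}(r(\cdot))\le D_{\hat J}(r(\eta))$, and so $L_n\ge L_n(\eta)$ by Lemma~\ref{lem:Dual}.
\end{proof}

Part (b) will be proved together with Theorem~\ref{thm:Hard}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:Approx}]
Let $k\ge2$ be a power of two, $a:=k^{-4}$ and $h:=a^3/2$. Let $\JJ_k$ consist of those $J\in\JJ$ whose graph is a polygon with at most $C_0k$ vertices, all in $\{0,h,2h,\ldots,1\}^2$. We show that, for a suitable universal $C_0$ and every nonconstant vector $r$,
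\begin{equation}\label{eq:Net}
 \max_{J\in\JJ_k}\Bigl\{\int\log J-\log D_J(r)\Bigr\}\ \ge\ \ell(r)-Ck^{-4}.
\end{equation}

\emph{Step 1: Interpolation.} Let $I_j:=[2^{-j-1},2^{-j}]\subset[a,1/2]$, $m_j:=\min_{I_j}\hat J$ and $k_j:=\lceil k2^{-j/5}\rceil$. By \eqref{eq:Concave}, $\hat J\le2m_j$ and $|\hat J'|\le2m_j/|I_j|$ on $I_j$. Since $\hat J'$ is monotone, we can cut $I_j$ into at most $2k_j$ intervals of length at most $|I_j|/k_j$, in the interior of each of which $\hat J'$ varies by at most $4m_j/(|I_j|k_j)$. Treat $[1/2,1-a]$ in the same way. Together with $0$ and $1$, this gives at most $Ck$ nodes. Let $J_0$ interpolate $\hat J$ linearly at these nodes.

The interpolation error on an interval is at most a quarter of its length times the variation of the slope. So on $I_j$ we have $\max(1/2,1-k_j^{-2})\le J_0/\hat J\le1$. Now $\varphi(1-y)\le y^2$ for $0\le y\le1/2$, and the two outer intervals are covered by \eqref{eq:Trunc}. Hence
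\[
 \int\varphi(J_0/\hat J)\ \le\ 4a+2\sum_j2^{-j-1}k_j^{-4}\ \le\ Ck^{-4}.
\]

\emph{Step 2: Moving the nodes to kinks.} Count $0$ and $1$ as kinks of $\hat J$. Replace each node that is not a kink of $\hat J$ with the nearest kinks to its left and right, and let $J_1$ be the new interpolant. It is concave and equals $\hat J$ at the old nodes, so $J_0\le J_1\le\hat J$. Since $\varphi$ decreases on $(0,1]$, the last bound also holds for $J_1$. Moreover $\Delta(J_1)=0$ by \eqref{eq:Slack}. Thus \eqref{eq:Deficit} and $\log y\le y-1$ give
\[
 \int\log J_1-\log D_{J_1}(r)\ \ge\ \ell(r)-Ck^{-4}.
\]

\emph{Step 3: Rounding.} The left side is unchanged if we rescale $J_1$ to have maximum one. Then $J_2:=J_1^{[a]}$ has slopes of modulus at most $1/a$, and $J_2\ge a$ on $[a,1-a]$. Let $u$ run through $0,a,1-a,1$ and the multiples of $h$ within distance $h$ of a kink of $J_2$. Let $J_3$ be the least concave majorant of the points $(u,h\lfloor J_2(u)/h\rfloor)$. It has at most $Ck$ vertices, and $0\le J_2-J_3\le2h/a=a^2$. Hence $J_3\ge(1-a)J_2$ on $[a,1-a]$, and by concavity on all of $[0,1]$. It follows that $J_3\in\JJ_k$, $D_{J_3}(r)\le D_{J_1}(r)$ and $\int\log J_3\ge\int\log J_1-6a$. This proves \eqref{eq:Net}.

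Take $\JJ(\delta):=\JJ_k$ with the smallest $k$ for which the error in \eqref{eq:Net} is at most $\delta/2$. Then $\#\JJ(\delta)\le k^{Ck}$ and $k\le C\delta^{-1/4}$. Apply \eqref{eq:Net} to $r=r(\hat\theta)$, where $\hat\theta$ is an MLE, and let $J$ attain the maximum. Since $D_J(r(\hat\eta(J)))\le D_J(r(\hat\theta))$, Lemma~\ref{lem:Dual} gives
\[
 \ell(r(\hat\eta(J)))\ \ge\ \int\log J-\log D_J(r(\hat\eta(J)))\ \ge\ L_n^*/n-\delta/2 .
\]
To compute a $\delta$-maximizer, solve the linear program for each $J\in\JJ(\delta)$, evaluate the middle expression to within $\delta/4$, and keep the best candidate.
\end{proof}

For the lower bounds we turn a constraint system into a data set. The system has $p$ variables with values in $\{0,\ldots,A\}$, where $A\ge1$, and $m$ constraints. Constraint $b$ involves the variables with indices $j(b,1),\ldots,j(b,k)$ and has a list of $S$ admissible tuples in $\{0,\ldots,A\}^k$. Repetitions are allowed among the indices and in the list, and every variable occurs in some constraint. A vector $\zeta\in\R^p$ \emph{misses} constraint $b$ if
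\[
 \max_{i\le k}|\zeta_{j(b,i)}-\sigma_i|\ \ge\ 1/2\quad\text{for every admissible tuple }\sigma .
\]
Let $\gamma(\zeta)$ be the fraction of constraints missed by $\zeta$. Rounding each coordinate of $\zeta$ to the nearest element of $\{0,\ldots,A\}$ gives an assignment which satisfies all other constraints.

Fix an integer $T\ge4$. Put $M:=mTS$ and $t_v:=v/M$ for the \emph{sites} $v=0,\ldots,M$. To a site $0<v<M$ we attach the constraint $b(v):=\lceil v/(TS)\rceil$ and that admissible tuple $\sigma^v$ of $b(v)$ whose position in the list is congruent to $v$ modulo $S$. The parameter is $\eta=(\eta_0,\zeta)$, so $q=p+1$. We describe the observations by their residuals. For each $0<v<M$, each $i\le k$ and each sign, there are $3(M+2v)$ observations with residual
\[
 t_v\pm\frac{\zeta_{j(b(v),i)}-\sigma^v_i}{AM}-\eta_0 .
\]
At site $0$ there are $k(3M+2)$ observations with residual $-\eta_0$, and at site $M$ there are $k(9M-2)$ with residual $1-\eta_0$. Then $n=12kM^2$. Multiplying all residuals by $AM$ and rescaling $\eta_0$ changes $\ell$ only by a constant, and it produces data of the form required in Theorem~\ref{thm:Hard}. Sites $0$ and $M$ show that $Y$ is not in the column space of $X$.

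Let $f(y):=1/2+y$ on $[0,1]$ and $H:=\int f\log f$. A direct calculation shows that the fraction $\pi_v$ of observations at site $v$ equals $\int(1-M|y-t_v|)_+f(y)\,dy$. Hence
\begin{equation}\label{eq:Quadrature}
 \sum_{v=0}^M\pi_v\phi(t_v)=\int\phi f\qquad\text{if $\phi$ is affine on each }[t_v,t_{v+1}].
\end{equation}

\begin{Lemma}\label{lem:Gadget}
If $\zeta\in\{0,\ldots,A\}^p$ satisfies all constraints, then $\ell(r(\eta))\ge H-2(mT)^{-4}$. For every $\zeta\in\R^p$,
\[
 \ell(r(\eta))\ \le\ H-c_*\,\gamma(\zeta)\min\{m^{-4},(kAM^2)^{-1}\},
\]
where $c_*>0$ is universal.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Gadget}]
We may take $\eta_0=0$, and we write $r=r(\eta)$. Suppose first that $\zeta$ satisfies all constraints. Call a site $v$ quiet if all its residuals equal $t_v$. The sites $0$ and $M$ are quiet, and so is at least one site in each run $\{iS+1,\ldots,(i+1)S\}$. Let $\phi$ interpolate $\log f$ linearly at the points $t_v$ with $v$ quiet, and put $\phi=-\infty$ outside $[0,1]$. Neighboring nodes are at most $2/(mT)$ apart and $|(\log f)''|\le4$. So $\chi:=\log f-\phi$ satisfies $0\le\chi\le2(mT)^{-2}$ on $[0,1]$.

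If $v$ is not quiet, its residuals are symmetric about $t_v$ and lie in $[t_{v-1},t_{v+1}]$, where $\phi$ is affine. Thus $n^{-1}\sum_i\phi(r_i)=\int\phi f$ by \eqref{eq:Quadrature}. Since $\phi$ is concave,
\[
 \ell(r)\ \ge\ \int\phi f+1-\int e^\phi\ =\ H-\int(e^{-\chi}-1+\chi)f\ \ge\ H-2(mT)^{-4}.
\]

Now let $\zeta$ be arbitrary. The residuals have the same mean as $f$. Put
\[
 W(y) := \frac1n\sum_i(y-r_i)_+-\int(y-s)_+f(s)\,ds ,
\]
and let $W_0$ be the same function with each residual replaced by the point $t_v$ of its site. By \eqref{eq:Quadrature}, $W_0$ vanishes at all $t_v$ and outside $[0,1]$. Between these points, $W_0''=-f\le-1/2$. Hence $W_0(y)\ge|y-t_v|/(8M)$ if $y\in[0,1]$ and $t_v$ is nearest to $y$. Splitting a mass $\pi$ at $t_v$ equally between $t_v\pm s$ adds $(\pi/2)(|s|-|y-t_v|)_+$ to this function. In particular $W\ge W_0\ge0$.

Suppose that $\zeta$ misses constraint $b$ and that $b-3/4\le my\le b-1/4$. The point $t_v$ nearest to $y$ has $0<v<M$ and $b(v)=b$, because $TS\ge4$. At this site a mass $\pi_v/k\ge1/(2kM)$ is split with $|s|\ge1/(2AM)$. Therefore
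\begin{equation}\label{eq:Room}
 W(y)\ \ge\ \frac{|y-t_v|}{8M}+\frac1{4kM}\Bigl(\frac1{2AM}-|y-t_v|\Bigr)_+\ \ge\ \frac1{16kAM^2}.
\end{equation}
Fix a smooth nonzero function $B:\R\to[0,1]$ which vanishes outside $[1/4,3/4]$. Put
\[
 \tau := c_1\min\{m^{-4},(kAM^2)^{-1}\},\qquad h(y) := \tau\sum_{b\text{ missed}}B(my-b+1).
\]
If the universal constant $c_1>0$ is small enough, then $g:=f+h''$ is a probability density with the same mean as $f$, and $h\le W$ by \eqref{eq:Room}. This means that $\int(y-s)_+g(s)\,ds\le n^{-1}\sum_i(y-r_i)_+$ for all $y$. So $g$ precedes the empirical distribution of $r$ in the convex order, and
\[
 \ell(r)=\frac1n\sum_i\log\hat f(r_i)\ \le\ \int g\log\hat f\ \le\ \int g\log g .
\]
Using $\log(g/f)\le h''/f$ and integrating by parts twice, we get
\[
 \int g\log g\ \le\ H-\int\frac h{f^2}+\int\frac{(h'')^2}f
 \ \le\ H-\gamma(\zeta)\,\tau\Bigl(\frac49\int B-2\tau m^4\int(B'')^2\Bigr).
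\]
Since $\tau m^4\le c_1$, the last bracket is at least $\frac29\int B$ if $c_1$ is small enough.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:Hard} and~\ref{thm:Exact}~(b)]
Put $\delta:=(mT)^{-4}$. Let $\gamma_*>0$ and suppose that
\begin{equation}\label{eq:T}
 T^4\ \ge\ \frac4{c_*\gamma_*}\qquad\text{and}\qquad(mT)^2\ \ge\ \frac{4kAS^2}{c_*\gamma_*}.
\end{equation}
By Lemma~\ref{lem:Gadget}, $\gamma(\zeta)\ge\gamma_*$ then implies $\ell(r(\eta))\le H-4\delta$. If the system is satisfiable, every $\delta$-maximizer has $\ell(r(\eta))\ge H-3\delta$, and hence $\gamma(\zeta)<\gamma_*$.

For $\gamma_*=1/m$, condition \eqref{eq:T} holds with $T=CmkAS$ and a large integer $C$. With this choice, rounding a $\delta$-maximizer solves the system whenever it is satisfiable. Repeating all observations equally often does not change $\ell$. So we can arrange that $n^\kappa\ge\max(1/\delta,q)$, while $N$ remains bounded by a polynomial in $mkAS$ which depends only on $\kappa$.

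For (a), take the clauses of a 3-CNF formula as constraints.

For (b), take a graph with vertex set $\{0,\ldots,A\}$ and at least one edge, and an integer $2\le p\le A+1$. Introduce one constraint for each pair of variables, with the ordered pairs of adjacent vertices as admissible tuples. The system is satisfiable if and only if the graph has a clique of size $p$. Here $q=p+1$, and $N$ is bounded by a polynomial in $A$ which does not depend on $p$. By Chen et al.\ (2006), ETH rules out deciding the existence of such a clique in time $g(p)(A+1)^{o(p)}$.

For (c), take a 3-CNF formula with a large number $m_0$ of clauses. Let $s:=\lfloor(\log_2m_0)/6\rfloor$ and divide the clauses into $m:=\lceil m_0/s\rceil$ groups of size at most $s$. Each group involves at most $k:=3s$ variables, so its satisfying assignments can be listed in polynomial time. If a list is empty, the formula is not satisfiable. Otherwise, padding by repetition gives a constraint system with $A=1$ and $S:=2^k\le m_0^{1/2}$.

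Take $\gamma_*:=\gamma_0/2$, and choose a constant $T\ge4$ which satisfies the first inequality in \eqref{eq:T}. The second holds for large $m_0$, since $kS^2=O(m_0\log m_0)=o(m^2)$. If the formula is satisfiable, rounding a $\delta$-maximizer gives an assignment which violates fewer than $\gamma_*ms\le\gamma_0m_0$ clauses. This distinguishes the two cases of Gap-ETH. Moreover $N$ is polynomial in $m_0$, and
\[
 \delta^{-1/4}\log(1/\delta)=4mT\log(mT)\ \le\ C'm_0
\]
with $C'$ depending only on $\gamma_0$. So (c) holds for any $c'<c_0\log(2)/C'$.

For Theorem~\ref{thm:Exact}~(b), let $A\ge p=q-1$, and give each variable one constraint which admits all values. Then $m=p$, $k=1$ and $S=A+1$. With $\gamma_*=1/m$ and $T$ as above we have $n\le(A+1)^C$. The set $\{\eta\in E:L_n(\eta)\ge n(H-2\delta)\}$ contains a point for each $\zeta\in\{0,\ldots,A\}^p$. It contains no point for which some $\zeta_j-1/2$ is an integer. Hence it has at least $(A+1)^{q-1}\ge n^{cq}$ components.
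\end{proof}

We turn to Theorem~\ref{thm:Certified}. Since the model contains the constants, \eqref{eq:Mixture} gives $Q_k=n\min_\eta G_{r(\eta)}(k/n)$. So $k\mapsto Q_k$ is concave, and it is positive for $0<k<n$. Hence $\ur$ is nondecreasing, centered and nonconstant, with $nG_{\ur}(k/n)=Q_k$. Linear interpolation yields
\begin{equation}\label{eq:Envelope}
 G_{\ur}\ \le\ G_{r(\eta)}\quad\text{on $[0,1]$, for all }\eta .
\end{equation}
The next lemma says that equality nearly holds at $\eta=\theta$. Its proof constructs feasible points for the dual of quantile regression, whose optimal points are the regression rank scores of Gutenbrunner and Jure\v ckov\'a (1992). The weights in Step~1 are a variant of the leverage-reducing weights of Cohen et al.\ (2015).

\begin{Lemma}\label{lem:Quantiles}
There is a universal $C_1\ge3$ with the following property. In the setting of Theorem~\ref{thm:Certified}~(b), let $t\ge1$ and $C_1tq(\log n)^2/n\le a\le1/2$. Put
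\[
 \beta_u(v) := \frac{a\,K_u(v)}{|u-v|+4\sqrt{au(1-u)}} .
\]
Then with probability at least $1-C/t$,
\[
 G_\eps(u)-G_{\ur}(u)\ \le\ D_{\beta_u}(\eps)\qquad\text{for all }u\in[a,1-a].
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Quantiles}]
Put $\lambda:=200\log n$ and $a_0:=a/200^2$. We take $C_1$ so large that $na_0$ exceeds a sufficiently large multiple of $t\lambda q\log n$. The constants $C$ below do not depend on $C_1$. Since $t\le n$, exceptional events of probability $O(1/n)$ are harmless. Multiples of $1/n$ will be called grid points.

Let $R_i$ be the rank of $\eps_i$, with ties broken at random. The rank vector is uniformly distributed. So on an enlarged probability space it is also the rank vector of independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$.

Fix a grid point $u\in[a_0,1/2]$. Suppose that
\begin{equation}\label{eq:Feasible}
 w\in[u-1,u]^n\qquad\text{and}\qquad X^\top w=0 ,
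\end{equation}
so that in particular $\sum_iw_i=0$. For grid points $v$ define $e(v):=K_u(v)-n^{-1}\sum_{R_i>nv}w_i$. Since $\rho_u(y)\ge w_iy$, we have $nG_{\ur}(u)\ge w^\top\eps$. Summation by parts turns this into
\begin{equation}\label{eq:Weak}
 G_\eps(u)-G_{\ur}(u)\ \le\ D_e(\eps).
\end{equation}
Note that
\begin{equation}\label{eq:e}
 n\,e(v)=\sum_{R_i\le nv}(w_i-u+1)\ \ \text{if }v\le u,\qquad
 n\,e(v)=\sum_{R_i>nv}(u-w_i)\ \ \text{if }v\ge u .
\end{equation}
All summands lie in $[0,1]$, so $e$ is Lipschitz with constant one. We construct a vector $w$ for which $e$ is small.

\emph{Step 1: Weights.} Let $\bar u$ be the power of two with $\bar u/2<u\le\bar u$, and let $\alpha:=\bar u/(8\lambda)\le u/(4\lambda)$. The function
\[
 \omega\ \mapsto\ \log\det\Bigl(\sum_i\omega_ix_ix_i^\top\Bigr)+\alpha\sum_i1/\omega_i
\]
on $(0,1]^n$ tends to infinity as $\min_i\omega_i\to0$. Fix a minimizer $\omega$, depending only on $X$ and $\bar u$. After a linear change of coordinates we may assume that $\sum_i\omega_ix_ix_i^\top$ is the identity. Put $\tau_i:=\|x_i\|^2$, which is positive because the model contains the constants. Then $\sum_i\omega_i\tau_i=q$. The first order conditions say that $\omega_i^2\tau_i\le\alpha$, with equality if $\omega_i<1$. For $I_1:=\{i:\omega_i<1\}$ and $I_2:=\{i:\omega_i<2\bar u\}\subset I_1$ it follows that
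\begin{equation}\label{eq:Sizes}
 \#I_1\ \le\ \sum_{i\in I_1}1/\omega_i\ \le\ q/\alpha\ \le\ 8\lambda q/u,\qquad
 \#I_2\ \le\ 2\bar uq/\alpha=16\lambda q .
\end{equation}

\emph{Step 2: The vector $w$.} Put $u_i:=u/\omega_i$ and $b_i:=\sqrt{\lambda u\tau_i}$. Then $b_i\le u_i/2$. For $i\notin I_2$ we have $u_i\le1/2$, so the window $W_i:=(u_i-b_i,u_i+b_i]$ lies in $(0,3/4]$. For such $i$, let $w_i^0$ be $u-\omega_i$, $u-\omega_i/2$ or $u$ according as $U_i$ lies below, in or above $W_i$. For $i\in I_2$ let $w_i^0:=0$. The $w_i^0$ are independent and centered, with $|w_i^0|\le\omega_i$ and variance at most $u\omega_i$.

To achieve $X^\top w=0$, we split the sample at random and let each half correct the other. Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $\{1,2\}$, and independent of the $U_i$. For $s\in\{1,2\}$ put
\[
 c_{is} := \begin{cases}(\omega_i/b_i)\,1\{\xi_i=s,\ U_i\in W_i\},& i\notin I_2,\\ \omega_i,& i\in I_2,\end{cases}
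 \qquad \Gamma_s := \sum_ic_{is}x_ix_i^\top,\qquad Z_s := \sum_{j:\,\xi_j\ne s}w_j^0x_j .
\]
We use the matrix Chernoff inequality (Tropp, 2012, Theorem~1.1) in the following form. If independent positive semidefinite $q\times q$ matrices have norms at most $L$ and their means add up to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $qe^{-1/(8L)}$. The mean of $\Gamma_s$ is the identity, and its random summands have norm at most $\omega_i\tau_i/b_i\le1/(2\lambda)$. The nonrandom summands can be cut into pieces of this size. Hence $\|\Gamma_s^{-1}\|\le2$ with probability at least $1-qe^{-\lambda/4}$.

Condition on all $\xi_j$ and on the $U_j$ with $\xi_j=s$, and suppose that $\|\Gamma_s^{-1}\|\le2$. Then $x_i^\top\Gamma_s^{-1}Z_s$ is a sum of independent centered terms. These are bounded by $2\sqrt{\alpha\tau_i}\le b_i/\lambda$, and their total variance is at most $4u\tau_i=4b_i^2/\lambda$. By Bernstein's inequality, $|x_i^\top\Gamma_s^{-1}Z_s|\le b_i/2$ with conditional probability at least $1-2e^{-3\lambda/100}$. So with probability $1-O(1/n)$ these bounds hold for all $u$, $i$ and $s$. On that event define
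\[
 w_i := w_i^0-\sum_{s=1}^2c_{is}\,x_i^\top\Gamma_s^{-1}Z_s .
\]
Then $X^\top w=X^\top w^0-Z_1-Z_2=0$. For $i\in I_2$ we have $|w_i|\le\omega_ib_i\le u/2$. For $i\notin I_2$ we have $u-\omega_i\le w_i\le u$, and $w_i=w_i^0$ unless $U_i\in W_i$. In particular \eqref{eq:Feasible} holds.

\emph{Step 3: Counting.} For a fixed set $I$, the sequence $\#\{i\in I:R_i\le l\}/l$ is a nonnegative reverse martingale with mean $\#I/n$. The same is true with the ranks reversed. There are at most $\log_2n$ values of $\bar u$. By Doob's inequality, with probability at least $1-3/t$ we have, for all $\bar u$ and all grid points $v$,
\begin{equation}\label{eq:Doob}
\begin{split}
 \#\{i\in I_1:R_i\le nv\}&\ \le\ t(\log n)\,v\,\#I_1,\\
 \#\{i\in I_2:R_i>nv\}&\ \le\ t(\log n)(1-v)\,\#I_2 .
\end{split}
\end{equation}
By Bernstein's inequality, with probability $1-O(1/n)$ the order statistics satisfy $|U_{(nv)}-v|\le\sqrt{\lambda v/n}+\lambda/n$ for all grid points $v>0$. Write $z:=|u-v|$ and $z_0:=\sqrt{a_0u}/2$, and note that $1/n\le a_0/2\le z_0\le u/2$. Since $v\le u+z$ and $na_0/\lambda$ is large,
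\begin{equation}\label{eq:Order}
 |U_{(nv)}-v|\ \le\ z/8\qquad\text{if }z\ge z_0 .
\end{equation}
Two more facts are needed. The first is
\begin{equation}\label{eq:Windows}
 \sum_{i\notin I_1}(b_i-z/2)_+\ \le\ \sum_{i\notin I_1}\frac{b_i^2}{2z}\ \le\ \frac{\lambda qu}{2z}.
\end{equation}
The second is Chernoff's bound: a sum of independent variables with values in $[0,L]$ exceeds twice its mean plus $\lambda L$ with probability at most $e^{-\lambda}$. We apply it to at most $n^2$ sums.

Case 1: $0<v\le u-z_0$. By \eqref{eq:Order}, $R_i\le nv$ implies $U_i\le u-z/2$. For $i\notin I_1$, the summand $w_i-u+1$ in \eqref{eq:e} vanishes unless $U_i>u-b_i$. So \eqref{eq:Sizes} and \eqref{eq:Doob} give
\[
 n\,e(v)\ \le\ 8t\lambda q(\log n)\,v/u+V^-,\qquad V^-:=\#\{i\notin I_1:u-b_i<U_i\le u-z/2\}.
\]
The term $V^-$ can be omitted if $v\le u/4$, because then $U_{(nv)}\le u/2\le u-b_i$ for $i\notin I_1$. By \eqref{eq:Windows} and Chernoff's bound, $V^-\le2\lambda qu/z$. Since $z\le u$ and $K_u(v)\ge v/2$, we obtain
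\begin{equation}\label{eq:Far}
 e(v)\ \le\ \frac{Ct\lambda q\log n}n\,\frac{K_u(v)}z\ \le\ \frac{a_0K_u(v)}z .
\end{equation}

Case 2: $u+z_0\le v<1$. Now $R_i>nv$ implies $U_i>u+z/2$. For $i\in I_2$ we have $u-w_i\le3u/2$. Hence
\[
 n\,e(v)\ \le\ 24t\lambda q(\log n)K_u(v)+V^+,\qquad V^+:=\sum_{i\notin I_2}\omega_i1\{u+z/2<U_i\le u_i+b_i\}.
\]
The term $V^+$ can be omitted if $v\ge7/8$, because then $U_{(nv)}\ge3/4$. Otherwise $K_u(v)\ge u/8$. A summand of $V^+$ is identically zero unless $z<3u_i$, so all summands are at most $3u/z$. For $i\in I_1\setminus I_2$, the mean of the summand is at most
\[
 \omega_i\cdot\frac{3u_i}2\cdot\frac{3u_i}z=\frac{9u^2}{2z\omega_i}.
\]
By \eqref{eq:Sizes} and \eqref{eq:Windows}, the mean of $V^+$ is at most $37\lambda qu/z$. Chernoff's bound gives $V^+\le C\lambda qu/z$, and \eqref{eq:Far} holds again.

Case 3: $z<z_0$. Choose a grid point $v'\in[u+z_0,u+2z_0)$. By Case~2, $e(v')\le a_0u/z_0=4z_0$. The Lipschitz property gives $e(v)\le7z_0$. Here $K_u(v)\ge u/4$, so $e(v)\le7a_0K_u(v)/z_0$.

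In all three cases,
\begin{equation}\label{eq:All}
 e(v)\ \le\ \frac{21\,a_0K_u(v)}{|u-v|+\sqrt{a_0u(1-u)}} .
\end{equation}

\emph{Step 4: All levels $u$.} By \eqref{eq:Weak}, $G_\eps(u)-G_{\ur}(u)$ is at most $D_J(\eps)$, where $J$ is the right side of \eqref{eq:All}. Applying the same argument to $-\eps$ extends this to all grid points $u\in[a_0,1-a_0]$. Now let $u\in[a,1-a]$ be arbitrary. Both $G_\eps-G_{\ur}$ and, for a grid point $v$, the function $u\mapsto K_u(v)$ are affine between the two grid points next to $u$. Passing from $u$ to one of these reduces the denominator in \eqref{eq:All} by a factor of at most two, since $1/n\le a_0\le10^{-4}u(1-u)$. So the bound holds at $u$ with $42$ in place of $21$. As $a=200^2a_0$, the resulting function is at most $\beta_u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Certified}]
By \eqref{eq:Mixture} and \eqref{eq:Envelope}, $D_J(\ur)\le D_J(r(\eta))$ for all $J\in\JJ$ and all $\eta$. Part~(a) follows from Lemma~\ref{lem:Dual}.

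For (b), suppose that the conclusion of Lemma~\ref{lem:Quantiles} holds for a power of two $a\in[1/n,1/2]$, and put $J:=J_*^{[a]}$. We claim that, for a universal $C_2$,
\begin{equation}\label{eq:Goal}
 \ell(r(\hat\eta(J)))\ \ge\ \ell(\ur)-C_2\,a\log^2n .
\end{equation}
This implies (b). Indeed, let $C_3\ge2C_1C_2$ be a large constant. We may assume that $t':=t/C_3\ge1$. Let $a$ be the smallest power of two which is at least $C_1t'q(\log n)^2/n$. Then $1/n\le a\le1/2$, because $tq\log^4n\le n$ and $C_3$ is large. Moreover $nC_2a\log^2n\le tq\log^4n$. So it suffices to apply Lemma~\ref{lem:Quantiles} with $t'$.

To prove \eqref{eq:Goal}, let $\hat J$ and $\Delta$ belong to the vector $\ur$, and put $\Delta_\eps(g):=D_g(\eps)-\int g/\hat J$. By \eqref{eq:Slack} and \eqref{eq:Envelope}, $\Delta_\eps(K_v)\ge\Delta(K_v)\ge0$ for all $v$.

Fix $u\in[a,1-a]$ and let $h:=4\sqrt{au(1-u)}\ge\sqrt8\,a$. The function $\beta_u$ vanishes at $0$ and $1$ and is convex on $[0,u]$ and on $[u,1]$. At $u$ its derivative drops by $a/h+1/8\le1/2$. Thus $\beta_u$ equals $K_u/2$ minus a nonnegative mixture of the functions $K_v$, and so $\Delta_\eps(\beta_u)\le\Delta_\eps(K_u)/2$. Lemma~\ref{lem:Quantiles} now gives
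\[
 \Delta_\eps(K_u)-\Delta(K_u)\ \le\ D_{\beta_u}(\eps)\ \le\ \tfrac12\Delta_\eps(K_u)+\int\beta_u/\hat J .
\]
By \eqref{eq:Concave}, $K_u/\hat J\le u(1-u)/\hat J(u)$. Also $\int(|u-v|+h)^{-1}dv\le2\log(1+1/h)\le2\log n$. Hence
\begin{equation}\label{eq:Self}
 \Delta_\eps(K_u)\ \le\ 2\Delta(K_u)+4a(\log n)\,\frac{u(1-u)}{\hat J(u)} .
\end{equation}
We have $J=\int K_u\,\mu(du)$ with a finite measure $\mu$ on $[a,1-a]$. To integrate \eqref{eq:Self} with respect to $\mu$ we need three bounds. The first two use
\begin{equation}\label{eq:Near}
 \Delta(J_*)+\int\varphi(J_*/\hat J)\ \le\ 1/n ,
\end{equation}
which follows from \eqref{eq:Jstar} and \eqref{eq:Deficit}.

First, $J_*\le15\hat J$ on $[a,1-a]$. Suppose that this fails at a point $u$, say with $u\le1/2$. By \eqref{eq:Concave}, $J_*\ge J_*(u)/2$ and $\hat J\le3\hat J(u)/2$ on $[u,3u/2]$. Then $\varphi(J_*/\hat J)>\varphi(5)>2$ on an interval of length at least $1/(2n)$, which contradicts \eqref{eq:Near}.

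Second, $y\le2\varphi(y)+2$ for $y>0$, and $J=J_*$ outside a set of length $2a$. Since $J\le J_*$,
\[
 \Delta(J)\ \le\ \Delta(J_*)+\int(J_*-J)/\hat J\ \le\ 2/n+4a\ \le\ 6a .
\]

Third, $\psi:=J'/J$ is nonincreasing and drops by $\mu(\{u\})/J(u)$ at each kink $u$. Integration by parts and \eqref{eq:Concave} give
\[
 \int\frac{u(1-u)}{J(u)}\,\mu(du)\ \le\ -\int_{[a,1-a]}u(1-u)\,d\psi(u)\ \le\ 2+\int_a^{1-a}|\psi|\ \le\ 2+2\log n .
\]

Integrating \eqref{eq:Self} therefore yields
\[
 D_J(\eps)-D_J(\ur)=\Delta_\eps(J)-\Delta(J)\ \le\ 6a+60a(\log n)(2+2\log n)\ \le\ Ca\log^2n .
\]
Finally, $D_J(r(\hat\eta(J)))\le D_J(r(\theta))=D_J(\eps)$ and $D_J(\ur)\le D_{J_*}(\ur)$. By Lemma~\ref{lem:Dual} and \eqref{eq:Trunc},
\[
 \ell(r(\hat\eta(J)))\ \ge\ 1+\int\log J-D_J(\eps)\ \ge\ 1+\int\log J_*-D_{J_*}(\ur)-4a-Ca\log^2n .
\]
Together with \eqref{eq:Jstar}, this proves \eqref{eq:Goal}.
\end{proof}

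\paragraph{Running time of the univariate fits.}
The running times stated after Theorem~\ref{thm:Exact} and before Theorem~\ref{thm:Certified} require computing $\ell(r)$ and $J_*$. Each task is the maximization of an explicit concave function over a polytope. The ellipsoid method solves it to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$; see Gr\"otschel et al.\ (1988). We only need to exhibit the polytopes. Scale the vector in question to have range $[0,1]$.

For $\ell(r)$, maximize $1+n^{-1}\sum_i\phi(r_i)-\int e^\phi$ over concave polygons $\phi$ with nodes $r_i$. Let $y\ge0$ be the maximum of the optimal $\phi$. Since $\ell(r)\ge0$, its minimum is at least $-(n-1)y$. Concavity gives $1=\int e^\phi\ge e^y/(1+ny)$, so $y\le2n$. We may therefore impose $|\phi(r_i)|\le2n^2$.

For $J_*$, apply \eqref{eq:Net} with error at most $1/(2n)$. It shows that it suffices to maximize $1+\int\log J-D_J(\ur)$, to within $1/(2n)$, over nonnegative concave polygons on a fixed grid with $O(n^3)$ nodes. The optimal multiple of any such $J$ has $D_J(\ur)=1$, and \eqref{eq:Concave} gives $n^{-1}\max J\le D_J(\ur)\le2J(1/2)$. We may therefore impose $J\le n$ and $J(1/2)\ge1/2$.

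\end{document}
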